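\documentclass[11pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Stab}{\operatorname{Stab}}

\begin{document}
\title{On the Input Complexity of Non-Interactive Simulation from Symmetric Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-interactive source simulation (NISS), two agents observe $d$ independent samples of a correlated source. Without communicating, they must produce outputs whose joint distribution is within $\epsilon$ of a target. The input complexity is the least $d$ that suffices for every simulatable target. We determine its order for the doubly symmetric binary source: for every correlation $0<|\rho|<1$ and all fixed output alphabets with at least two letters, it is $\Theta(1/\epsilon)$. For binary outputs, Salehi and Shirani stated the order $\log(1/\epsilon)$, which does not hold for general targets. Wang then proved a polynomial upper bound, with exponent larger than $8$, and the lower bound $\Omega(1/\epsilon)$ for sufficiently small $\rho$. Our $O(1/\epsilon)$ upper bound holds for every finite source that has maximal correlation less than one and is invariant under a group acting transitively on both input alphabets. Its constant is polynomial in the output alphabet sizes. Our lower bound follows from an exact extremal result for the doubly symmetric binary source. For each $0<\rho<1$ and all sufficiently small $a$, the supremal agreement probability of two bits of bias $a$ is the one given by Gaussian thresholds. Threshold functions approach it at rate $1/d$, and no functions approach it faster.
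\end{abstract}

\section{Introduction}

Agents who cannot communicate can coordinate only through the correlation already present in their observations. This resource is limited: a source without a common part does not yield even one common random bit, however many samples are used \cite{GK73,Wit75}. Non-interactive source simulation (NISS) asks which joint distributions the agents can produce, and at what cost in samples.

Alice observes $X^d$ and Bob observes $Y^d$, where the pairs $(X_i,Y_i)$ are independent with a common distribution $P$ on a finite set $\CX\times\CY$. They output $U=f(X^d)\in\CU$ and $V=g(Y^d)\in\CV$. A target $Q$ is simulatable if the distribution of $(U,V)$ can be brought arbitrarily close to $Q$. In the terminology of \cite{SS24}, there are three basic questions:
\begin{itemize}[leftmargin=*]
\item \textbf{Decidability:} Can an algorithm distinguish simulatable targets from targets that are $\epsilon$-far from all of them?
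\item \textbf{Input Complexity:} How many samples are needed to come within $\epsilon$ of a simulatable target?
\item \textbf{Implementability:} Which functions achieve this accuracy?
\end{itemize}

Decidability was proved in \cite{GKS16} for binary outputs and in \cite{DMN18,GKR18} for finite outputs. For a fixed source and fixed alphabets, \cite{GKR18} bounds the input complexity by $\exp(\operatorname{poly}(1/\epsilon))$. Salehi and Shirani \cite[Theorem 4]{SS24} considered the doubly symmetric binary source (DSBS) with binary outputs. They stated that lexicographic functions achieve the largest output correlation, and that the input complexity is $\Theta(\log\frac1\epsilon)$. Neither statement holds for general output marginals (Remark \ref{rem:lex}).

The closest prior work is that of Wang \cite{Wang26}. For every fixed finite source, it gives an upper bound $C_P(|\CU||\CV|/\epsilon)^{A_P}$. For binary outputs the exponent may be any number above $2q(4q-3)/(q-2)^2$, where $q>2$ is a hypercontractive parameter of the source. This quantity always exceeds $8$. Wang also proves the lower bound $\Omega(1/\epsilon)$ for a DSBS of sufficiently small correlation, and leaves the optimal exponent open.

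We determine this exponent for every DSBS with $0<|\rho|<1$. Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item \textbf{Symmetric-Input, Finite-Output NISS:} Suppose that $P$ has maximal correlation less than one and is invariant under a group acting transitively on $\CX$ and on $\CY$. Then $C_P(|\CU||\CV|)^3/\epsilon$ samples suffice for every simulatable target (Theorem \ref{th:upper}). The proof repeatedly merges pairs of samples, and uses the symmetry to make the resulting errors cancel.
\item \textbf{Biased Maximal Correlation of the DSBS:} For every $0<\rho<1$, we find the largest correlation between two output bits that have the same, sufficiently small, bias. It equals the value given by Gaussian thresholds. With $d$ samples the best possible gap is of order $1/d$, and explicit randomized threshold functions attain this order (Theorem \ref{th:corr}).
\item \textbf{Input Complexity of the DSBS:} For every $0<|\rho|<1$ and all fixed output alphabets with at least two letters, the input complexity is $\Theta(1/\epsilon)$, with or without private randomness (Theorem \ref{th:main}).
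\end{itemize}

\noindent\textit{Other Related Works:} Outer bounds on the set of simulatable targets appear in \cite{KA16,YT21}. Random identification of variables is a known tool in the analysis of Boolean functions \cite{Per04,BKM21}. Our balancing lemma uses the Fourier method in discrepancy theory \cite{KLP17,HR19,FS20}, with an added estimate for nonlinear terms.

As in \cite{Wang26}, our hard targets are distributions of thresholded Gaussians, whose optimality for Gaussian sources is due to Borell \cite{Bor85}. We compare with the Gaussian value along a martingale, an approach developed in \cite{Eld15,DMN16,EMR23}. Yu \cite{Yu25} proved that the first-level Fourier weight of a sufficiently small set is at most its Gaussian counterpart, and Wang extracted a fourth-moment deficit from that comparison. Lemma \ref{lem:level} refines Yu's inequality by an entropy term, and follows his use of stop-loss transforms and exponential tilting. This refinement and Lemma \ref{lem:bulk} are what allow us to treat every $\rho$.

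\noindent\textit{Organization:} Section \ref{sec:pre} fixes the notation and the problem. Section \ref{sec:up} gives the upper bound, and Section \ref{sec:corr} studies the biased maximal correlation. Section \ref{sec:main} combines the two, and Section \ref{sec:conc} lists open questions. Longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:pre}

\noindent\textit{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The simplex on $\CU$ is $\Delta_\CU$, and $\one\{\cdot\}$ is the $0/1$ indicator. For a vector or matrix $v$, $|v|$ is the Euclidean norm of its entries. For a function $h$ on a probability space, $\|h\|=(\EE|h|^2)^{1/2}$. As in \cite{SS24}, distances between distributions are measured by $d_{TV}(Q,Q')=\sum|Q(u,v)-Q'(u,v)|$. The letters $c,C$ denote positive constants that may change from line to line.

The standard normal variable $N$ has density $\varphi$ and distribution function $\Phi$. The function $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$, is concave and satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$.

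\subsection{Simulatable Targets and Input Complexity}

\begin{definition}[\textbf{Input Complexity}]
For $d\ge1$, let $\CQ_d$ be the set of distributions of $(f(X^d),g(Y^d))$ over all $f:\CX^d\to\CU$ and $g:\CY^d\to\CV$. Let $\widetilde\CQ_d\supseteq\CQ_d$ be the set of distributions $\EE[F(X^d)\otimes G(Y^d)]$ over all randomized functions $F:\CX^d\to\Delta_\CU$ and $G:\CY^d\to\Delta_\CV$. The simulatable targets form the closure $\CQ$ of $\bigcup_d\CQ_d$. The input complexity $d_\epsilon$ is the least $d$ such that every $Q\in\CQ$ is within $\epsilon$ of $\CQ_d$. Using $\widetilde\CQ_d$ in place of $\CQ_d$ defines $\widetilde d_\epsilon\le d_\epsilon$.
\end{definition}

\begin{definition}[\textbf{Symmetric Source}]
A source $P$ with $|\CX|,|\CY|\ge2$ is symmetric if a finite group $\Gamma$ acts transitively on $\CX$ and on $\CY$, and $P(\gamma x,\gamma y)=P(x,y)$ for all $\gamma,x,y$.
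\end{definition}

A symmetric source has uniform marginals. Examples include every source in which $X$ is uniform on a finite abelian group and $Y-X$ is independent of $X$. The DSBS with correlation $\rho$ is the case $P(x,y)=(1+\rho xy)/4$ on $\{-1,1\}^2$. The maximal correlation of a source is the supremum of $\EE[f(X)g(Y)]$ over mean-zero $f,g$ with $\|f\|=\|g\|=1$. For the DSBS it equals $|\rho|$.

\begin{lemma}[\textbf{Derandomization}]\label{lem:derand}
For a symmetric source, every element of $\widetilde\CQ_d$ is within $(|\CU|+|\CV|)2^{-k}$ of $\CQ_{d+2k}$. In particular, $\widetilde\CQ_d\subseteq\CQ$.
\end{lemma}
To see this, let Alice and Bob use disjoint blocks of $k$ fresh samples as independent uniform seeds. They round their output probabilities to multiples of $|\CX|^{-k}$ and $|\CY|^{-k}$, respectively.

\subsection{Orthogonal Expansions}

\begin{fact}[Efron--Stein Decomposition \cite{OD14}]
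A function $h$ of $n$ independent finitely valued variables has a unique orthogonal expansion $h=\sum_{S\subseteq[n]}h_S$ in which $h_S$ depends only on the variables in $S$ and has mean zero in each of them. For $\eta>0$, put $T_\eta h=\sum_S\eta^{|S|}h_S$. For $\eta\le1$, $T_\eta$ is a self-adjoint Markov operator.
\end{fact}

On the uniform cube $\{-1,1\}^d$ we write $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$, and use this formula to extend $f$ to $[-1,1]^d$. The noise stability of $f$ is $\Stab_\rho(f)=\sum_S\rho^{|S|}\hat f(S)^2$. For the DSBS with $\rho\ge0$,
\begin{equation}\label{eq:cs}
\EE[f(X^d)g(Y^d)]=\sum_S\rho^{|S|}\hat f(S)\hat g(S)\le\max\{\Stab_\rho(f),\Stab_\rho(g)\}.
\end{equation}

\begin{fact}[Logarithmic Sobolev Inequality \cite{Gro75,OD14}]
Let $\nabla_ju(x)=\frac12(u(x^{j\to1})-u(x^{j\to-1}))$. Every real function $u\ne0$ on the uniform cube satisfies $\EE[u^2\ln(u^2/\EE u^2)]\le2\sum_j\EE(\nabla_ju)^2$. By Jensen's inequality, it follows that
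\begin{equation}\label{eq:ls}
\EE[u^2]\,\ln\frac1{\PP(u\ne0)}\le2\sum_j\EE(\nabla_ju)^2.
\end{equation}
\end{fact}

\section{Merging of Samples and the Upper Bound}\label{sec:up}

In this section and in Appendices \ref{app:match} and \ref{app:upper}, $P$ is symmetric and has maximal correlation less than one. Constants depend only on $P$, and $D=|\CU||\CV|$. Fix randomized functions $F,G$ of $n$ samples, with output distribution $Q\in\RR^D$. The following operation reduces the number of samples.

\begin{definition}[\textbf{Merging Operator}]
A matching is a sequence of disjoint ordered pairs $e_l=(i_l,j_l)$, $l\in[m]$, of distinct elements of $[n]$. Given $s\in\Gamma^m$, substitute $x_{j_l}=s_lx_{i_l}$ in $F$ and $y_{j_l}=s_ly_{i_l}$ in $G$, for every $l$. The output distribution of the resulting functions is denoted by $p(s)\in\widetilde\CQ_{n-m}$.
\end{definition}

We regard $s_1,\dots,s_m$ as independent and uniform on $\Gamma$. For a suitable matching, $p(s)$ differs from $Q$ by a sum of small independent terms and a small remainder.

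\begin{lemma}[\textbf{Choice of the Matching}]\label{lem:match}
There are $\delta\in(0,\frac1{16}]$ and $C$ with the following property. Whenever $1\le m\le\delta n/\sqrt D$, some matching of $m$ pairs gives
\[
p(s)=p_\emptyset+\sum_{l=1}^mL_l(s_l)+q(s),
\]
where $p_\emptyset=\EE p$, $\EE L_l=0$, $|L_l|\le C/n$, and $|p_\emptyset-Q|+\|T_{\sqrt{8D}}\,q\|\le C\sqrt D/n$.
\end{lemma}
Appendix \ref{app:match} contains the proof.

For a random $s$, the sum of the $L_l$ may be as large as $n^{-1/2}$. We must choose $s$ so that this sum nearly cancels, without making $q(s)$ much larger than its typical size.

\begin{lemma}[\textbf{Balancing with a Nonlinear Remainder}]\label{lem:bal}
Let $s_1,\dots,s_m$ be independent and finitely valued. Let $L=\sum_lL_l(s_l)$, where $L_l$ takes values in $\RR^D$, $\EE L_l=0$, and $|L_l|\le\beta$ for some $\beta>0$. For every $\RR^D$-valued function $q$ of $s$, there is a value of $s$ with
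\[
|L(s)|+|q(s)|\le CD^2\beta+4\|T_{\sqrt{8D}}\,q\|,
\]
where $C$ is an absolute constant.
\end{lemma}
Appendix \ref{app:bal} contains the proof.

Together, the two lemmas remove a fixed fraction of the samples at a cost of order $1/n$. Over successive rounds these costs form a geometric series.

\begin{theorem}[\textbf{Input Complexity of Symmetric Sources}]\label{th:upper}
Let $P$ be a symmetric source with maximal correlation less than one. There is a constant $C_P$ such that, for all finite $\CU,\CV$ and all $\epsilon\in(0,1)$,
\[
d_\epsilon\le C_P\frac{(|\CU||\CV|)^3}{\epsilon}.
\]
\end{theorem}
Appendix \ref{app:upper} contains the proof.

\section{Biased Maximal Correlation of the DSBS}\label{sec:corr}

In this section the source is the DSBS with $0<\rho<1$. A randomized binary output is described by the probability $f(x^d)\in[0,1]$ that it equals $1$.

For $r\in[0,1)$, let $\Lambda_r(\mu)$ be the probability that two standard normal variables with correlation $r$ are both at most $z=\Phi^{-1}(\mu)$. Put $\kappa_r=\sqrt{(1-r)/(1+r)}$ and $b_r=2r/(1+r)<1$. Then $\Lambda_r'(\mu)=2\Phi(\kappa_rz)$, and $\partial_r\Lambda_r(\mu)$ is the bivariate normal density at $(z,z)$. Hence
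\begin{equation}\label{eq:Lambda}
\Lambda_r''=2\kappa_r\big(\sqrt{2\pi}\,I\big)^{-b_r}\ge2\kappa_r,\qquad(1-r)\,\partial_r\Lambda_r=\tfrac12I^2\Lambda_r''.
\end{equation}

\subsection{Interpolation by Random Restrictions}

\begin{definition}[\textbf{Local Deficits}]
Let $h$ be a $[0,1]$-valued function on a cube, with mean $\mu$ and first-level coefficients $\alpha_i=\hat h(\{i\})$. Note that $|\alpha_i|\le\min\{\mu,1-\mu\}$. Define
\begin{align*}
\sA(h)&=\sum_i\alpha_i^4,\qquad\sD(h)=\big(I(\mu)^2-|\alpha|^2\big)_+,\\
\CE_r(h)&=\Lambda_r''(\mu)I(\mu)^2-\sum_i\big[\Lambda_r(\mu+\alpha_i)+\Lambda_r(\mu-\alpha_i)-2\Lambda_r(\mu)\big],
\end{align*}
with $\CE_r(h)=0$ when $\mu\in\{0,1\}$.
\end{definition}

Let $\EE_\tau$ denote expectation over $\omega\in\{-1,0,1\}^d$ with independent coordinates that equal $-1,0,1$ with probabilities $\frac\tau2,1-\tau,\frac\tau2$. Coordinate $i$ is free if $\omega_i=0$. Fixing the other coordinates of $f$ to their values in $\omega$ gives a function $f_\omega$ of the free ones. Its mean is $f(\omega)$, and $\EE_\tau f(\omega)^2=\Stab_\tau(f)$.

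\begin{lemma}[\textbf{Interpolation Identity}]\label{lem:int}
Let $r(\tau)=\frac{\rho-\tau}{1-\tau}$. Every $f:\{-1,1\}^d\to[0,1]$ with mean $a$ satisfies
\[
\Lambda_\rho(a)-\Stab_\rho(f)=\int_0^\rho\frac{\EE_\tau\,\CE_{r(\tau)}(f_\omega)}{2(1-\tau)}\,d\tau.
\]
\end{lemma}
Appendix \ref{app:int} contains the proof.

\subsection{A Refined First-Level Inequality}

We need a normal approximation whose error is of fourth order and decays in the tail.

\begin{lemma}[\textbf{Stop-Loss Comparison}]\label{lem:stop}
Let $\ell\ge1$ and $w\in[0,\ell]^n$, with $\sigma=|w|\ge\frac12$. Put $B=\sum_j(w_j^2/2-\ln\cosh w_j)$ and $S=B+\sum_jw_jX_j$, where the $X_j$ are independent uniform signs. There is a constant $C_\ell$, depending only on $\ell$, such that for every real $t$,
\[
\big|\EE(S-t)_+-\EE(\sigma N-t)_+\big|\le C_\ell\,\frac{e^{\sigma^2/2-t}}{\sigma^2}\sum_jw_j^4.
\]
\end{lemma}
Appendix \ref{app:stop} contains the proof.

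For $|\theta|\le1$, let
\[
\Upsilon(\theta)=(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)-\theta^2=\sum_{k\ge2}\frac{\theta^{2k}}{k(2k-1)}\ \ge\ \frac{\theta^4}6.
\]

\begin{lemma}[\textbf{First-Level Inequalities}]\label{lem:level}
Let $h$ be a $[0,1]$-valued function on a cube, with mean $\mu\in(0,1)$.
\\i) For an absolute constant $C$, we have $|\alpha|^2\le I(\mu)^2+C\min\{\mu,1-\mu\}^{-2}\sA(h)$.
\\ii) For every $b\in(0,1)$ there is $\mu_b>0$, depending only on $b$, such that $\mu\le\mu_b$ implies
\[
|\alpha|^2+b\mu^2\sum_i\Upsilon(\alpha_i/\mu)\le I(\mu)^2.
\]
\end{lemma}
Appendix \ref{app:level} contains the proof.

\subsection{Restrictions with Moderate Mean}

Because $b_\rho<1$, part ii) of Lemma \ref{lem:level} makes $\CE_r(h)$ nonnegative when the mean of $h$ is close to $0$ or $1$.

\begin{lemma}[\textbf{Pointwise Deficit}]\label{lem:point}
There are $\mu_0\in(0,\frac14]$ and $c_1,C_1>0$, depending only on $\rho$, such that for all $r\in[0,\rho]$ and all $[0,1]$-valued $h$ with mean $\mu$,
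\[
\CE_r(h)\ge c_1\big(\sD(h)+\sA(h)\big)-C_1\sA(h)\,\one\{\mu_0\le\mu\le1-\mu_0\}.
\]
\end{lemma}
Appendix \ref{app:point} contains the proof.

The negative term cannot be dropped, since a restriction may be a dictator function. When $f$ has small mean, restrictions with moderate mean are rare. However, rarity alone is not enough: the positive term can be of order $1/d$, so we need a bound relative to it. The logarithmic Sobolev inequality provides one.

\begin{lemma}[\textbf{Absorption of the Negative Term}]\label{lem:bulk}
There is $C_2$, depending only on $\rho$, such that for all $\tau\in(0,\rho]$ and all $f:\{-1,1\}^d\to[0,1]$ with mean $0<a<\mu_0/2$,
\[
\EE_\tau\big[\sA(f_\omega)\,\one\{\mu_0\le f(\omega)\le1-\mu_0\}\big]\le\frac{C_2}{\ln(\mu_0/(2a))}\,\EE_\tau\big[\sD(f_\omega)+\sA(f_\omega)\big].
\]
\end{lemma}
Appendix \ref{app:bulk} contains the proof.

\begin{definition}[\textbf{Threshold Functions}]
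The threshold function $f_{a,d}$ equals $1$ where $\sum_ix_i>k$, equals $0$ where $\sum_ix_i<k$, and equals a constant in $[0,1]$ where $\sum_ix_i=k$. The integer $k$ and the constant are chosen so that the mean is $a$.
\end{definition}

\begin{theorem}[\textbf{Biased Maximal Correlation at Small Bias}]\label{th:corr}
For every $\rho\in(0,1)$ there are $a_0,c,C>0$, depending only on $\rho$, such that the following hold for all $a\in(0,a_0]$ and $d\ge1$.
\\i) If $f,g:\{-1,1\}^d\to[0,1]$ both have mean $a$, then $\EE[f(X^d)g(Y^d)]\le\Lambda_\rho(a)-ca^4/d$.
\\ii) The threshold functions satisfy $\EE[f_{a,d}(X^d)f_{a,d}(Y^d)]\ge\Lambda_\rho(a)-C/d$.
\end{theorem}
Appendix \ref{app:corr} contains the proof.

In the $\pm1$ normalization of \cite{SS24}, the biased maximal correlation for $Q_U(1)=Q_V(1)=a\le a_0$ is therefore exactly $1-4a+4\Lambda_\rho(a)$. No finite number of samples attains it.

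\section{Input Complexity of the DSBS}\label{sec:main}

\begin{theorem}[\textbf{Input Complexity of the DSBS}]\label{th:main}
Let the source be the DSBS with $0<|\rho|<1$. There are $c,C,\epsilon_0>0$, depending only on $\rho$, such that for all finite $\CU,\CV$ with at least two letters each and all $\epsilon\in(0,\epsilon_0]$,
\[
\frac c\epsilon\le\widetilde d_\epsilon\le d_\epsilon\le C\,\frac{(|\CU||\CV|)^3}{\epsilon}.
\]
The lower bound holds for a single binary target that does not depend on $\epsilon$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. For the lower bound we may assume $\rho>0$, since Bob can negate his samples. Name two letters of each output alphabet $1$ and $-1$. Let $a=a_0/2$, and let $Q$ be the distribution on $\{-1,1\}^2$ with $Q_U(1)=Q_V(1)=a$ and $Q(1,1)=\Lambda_\rho(a)$. By Theorem \ref{th:corr} and Lemma \ref{lem:derand}, $Q$ is simulatable.

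Suppose that randomized functions of $d$ samples come within $\epsilon\le a/2$ of $Q$. Let $f$ and $g$ be their probabilities of outputting $1$. The means of $f$ and $g$ are within $\epsilon$ of $a$, so they lie in $[a/2,a_0]$. Apply \eqref{eq:cs}, and then Theorem \ref{th:corr} i) to the pairs $(f,f)$ and $(g,g)$. Since $\Lambda_\rho$ is $2$-Lipschitz,
\[
\Lambda_\rho(a)-\epsilon\le\EE[f(X^d)g(Y^d)]\le\Lambda_\rho(a)+2\epsilon-c(a/2)^4/d.
\]
Thus $d\ge c(a/2)^4/(3\epsilon)$.
\end{proof}

\begin{remark}\label{rem:lex}
The optimality of lexicographic functions stated in \cite[Theorem 4]{SS24} fails already with three samples. For the marginals $\frac18$ and $\frac12$, these functions are $\one\{x_1=x_2=x_3=-1\}$ and $\one\{y_1=-1\}$. They give $\PP(U=V=1)=p/8$, where $p=(1+\rho)/2$. Replacing the second function by $\one\{y_1+y_2+y_3<0\}$ gives $(3p^2-2p^3)/8$, which is larger for all $0<\rho<1$.

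Part iii) of that theorem is printed for uniform \emph{output} marginals, while its proof and the abstract of \cite{SS24} concern uniform input marginals and arbitrary binary targets. For uniform binary outputs, one sample and private coins suffice, as noted in \cite{Wang26}. The logarithmic upper bound is then valid by Lemma \ref{lem:derand}. For arbitrary targets, Theorem \ref{th:main} gives the correct order.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conc}

The input complexity of the DSBS is $\Theta(1/\epsilon)$ for every $0<|\rho|<1$ and all fixed output alphabets with at least two letters. The upper bound extends to all symmetric sources with maximal correlation less than one. Our argument does not cover sources without this symmetry, and we have proved the lower bound only for the DSBS. The merging argument shows that good simulating functions exist, but it gives no efficient algorithm for finding them from the target. It also remains to find the best dependence on the output alphabet sizes, and the exact range of $a$ in which the Gaussian value is optimal.

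\appendices

\section{Proof of Lemma \ref{lem:match}}\label{app:match}

Let $\varrho<1$ be the larger of $\frac12$ and the maximal correlation. Write $Z_i=(X_i,Y_i)$ and $H(Z^n)=F(X^n)\otimes G(Y^n)$. Then $|H|\le1$ and $Q=\EE H$.

\noindent\textbf{Step 1: Expansion of $p$.} Let $\nu_\gamma$ be the distribution of $(Z,\gamma Z)$, where $Z\sim P$ and $\gamma(x,y)=(\gamma x,\gamma y)$. Let $\bar\nu$ be its average over $\gamma\in\Gamma$, and let $K_\gamma$ be the density of $\nu_\gamma-\bar\nu$ with respect to $P^2$. Then $|K_\gamma|\le C$, and $K_\gamma$ averages to zero over $\gamma$. Both marginals of $\nu_\gamma$ and of $\bar\nu$ equal $P$, so $K_\gamma$ also has mean zero in each argument.

Fix a matching, and let $R$ be the set of unmatched coordinates. Then $p(s)$ is the integral of $H$ against the product of the measures $\nu_{s_l}$ on the pairs $e_l$ and $P$ on the coordinates in $R$. Substituting $\nu_{s_l}=\bar\nu+K_{s_l}P^2$ gives the Efron--Stein components of $p$:
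\[
p_B(s)=\EE\Big[H^B\prod_{l\in B}K_{s_l}(Z_{i_l},Z_{j_l})\Big],\qquad B\subseteq[m].
\]
Here $H^B$ is obtained from $H$ by integrating out each pair $e_l$ with $l\notin B$ against $\bar\nu$. The expectation is over independent samples of $P$ in the remaining coordinates. The function $H^B$ is determined by $(e_l)_{l\notin B}$, and $|H^B|\le1$.

Let $V_B$ be the union of the pairs indexed by $B$. The product of the kernels depends only on the coordinates in $V_B$ and has mean zero in each of them. Therefore
\begin{equation}\label{eq:pB}
|p_B(s)|\le C^{|B|}\,\big\|(H^B)_{V_B}\big\|.
\end{equation}
Define $L_l(s_l)=\EE[HK_{s_l}(Z_{i_l},Z_{j_l})]$, with the expectation under $P^n$. Then $\EE L_l=0$, and in the same way $|L_l|\le C\|H_{\{i_l,j_l\}}\|$. Put $q=p-p_\emptyset-\sum_lL_l$.

\noindent\textbf{Step 2: The terms of degree zero and one.} Define
\[
w_S=\one\{S\text{ contains some }e_l\}\,\varrho^{|S\cap R|}\big(\|F_S\|^2+\|G_S\|^2\big),\qquad W=\sum_S|S|\,w_S.
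\]
We claim that
\begin{equation}\label{eq:low}
|p_\emptyset-Q|\le W,\qquad\sum_l\|p_{\{l\}}-L_l\|^2\le CW^2.
\end{equation}

A signed measure $\nu$ on $k$ samples defines a bilinear form $(f,g)\mapsto\int f(x^k)g(y^k)\,d\nu$ on $L^2(P_X^k)\times L^2(P_Y^k)$. We split it into blocks indexed by pairs $(S,S')$ according to the two Efron--Stein decompositions. Products of measures give tensor products of forms, whose norms multiply. A bound on the norm of a form also holds for vector-valued $f,g$, with $f\otimes g$ in place of $fg$. We use three properties.
\begin{enumerate}[label=(\alph*)]
\item The form of $P$ is block diagonal. Its norm is $1$ on constants and at most $\varrho$ on mean-zero functions.
\item The forms of $\bar\nu$ and $P^2$ have norm at most $1$, and agree except on the block $(\{1,2\},\{1,2\})$. To see this, let $(X,Y,X',Y')\sim\bar\nu$. By transitivity, each of $X'$ and $Y'$ is uniform and independent of $(X,Y)$. Also, $\bar\nu$ is invariant under exchanging the two samples. So any three of the four variables have the same distribution as under $P^2$. This gives the agreement of the blocks, and the Cauchy--Schwarz inequality gives the norm bound.
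\item The form of $K_\gamma P^2$ has norm at most $C$ and vanishes on the block $(\emptyset,\emptyset)$.
\end{enumerate}

Consider a product with $\bar\nu$ on some of the pairs $e_l$ and $P$ on $R$, and subtract from it the product of copies of $P$ on the same coordinates. By (a) and (b), the form of this difference is block diagonal. Its block at $S$ vanishes unless $S$ contains one of those pairs, and has norm at most $2\varrho^{|S\cap R|}$.

Taking all $m$ pairs gives $|p_\emptyset-Q|\le\sum_Sw_S\le W$. Taking all pairs except $e_l$, and using (c) on $e_l$, gives
\[
|p_{\{l\}}-L_l|\le C\sum_{\substack{J,J'\subseteq e_l\\J\cup J'\ne\emptyset}}\ \sum_{S\subseteq[n]\setminus e_l}\sqrt{w_{S\cup J}\,w_{S\cup J'}}\le C\sqrt{WW_l},
\]
where $W_l=\sum_{S\cap e_l\ne\emptyset}w_S$. The pairs are disjoint, so $\sum_lW_l\le W$. This proves \eqref{eq:low}.

\noindent\textbf{Step 3: A random matching.} Call an ordered pair $(i,j)$ light if $\|H_{\{i,j\}}\|\le4/n$. Since $\|H\|\le1$, at most $n^2/8$ ordered pairs are not light. As $1\le m\le n/16$, any $n-2m$ coordinates contain at least $\frac{7n}8(\frac{7n}8-1)-\frac{n^2}8\ge\frac{n^2}2$ light pairs.

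Choose the matching uniformly among all matchings of $m$ light pairs. Then $|L_l|\le C/n$ always. Given all the other pairs, $e_l$ is uniform on at least $n^2/2$ values. Hence, given any collection of other pairs,
\begin{equation}\label{eq:spread}
\text{$e_l$ takes each particular value with probability at most $2/n^2$.}
\end{equation}

Let $|B|=r$, and condition on $(e_l)_{l\notin B}$, which fixes $H^B$. By \eqref{eq:spread}, $V_B$ equals a given set with probability at most $(2r)!\,(2/n^2)^r$. Since $\|H^B\|\le1$, \eqref{eq:pB} gives $\EE\|p_B\|^2\le(2r)!\,(C/n^2)^r$. Using $\binom mr(2r)!\le(2rm)^r$, we obtain
\[
\EE\sum_{|B|\ge2}(8D)^{|B|}\|p_B\|^2\le\sum_{r=2}^m(rx)^r,\qquad x=\frac{CDm}{n^2}.
\]
Choose $\delta$ so small that $mx\le C\delta^2\le\frac12$. The sum is then at most $x^2\sum_{r\ge2}r^22^{2-r}\le CD/n^2$.

Next fix $S$ with $|S|=t$. We have $\varrho^{|S\cap R|}=\varrho^t\prod_l\varrho^{-|S\cap e_l|}$, and $\varrho^{-|S\cap e_l|}\le1+3\cdot\one\{e_l\cap S\ne\emptyset\}$. By \eqref{eq:spread}, the conditional probability that $e_l$ meets $S$ is at most $4t/n$, and the conditional probability that $e_l\subseteq S$ is at most $2t^2/n^2$. A union bound and successive conditioning give
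\[
\EE\big[\one\{S\text{ contains some }e_l\}\,\varrho^{|S\cap R|}\big]\le m\,\frac{8t^2}{n^2}\,\varrho^t\Big(1+\frac{12t}n\Big)^{m}\le\frac{8t^2}n\big(\varrho e^{12\delta}\big)^t.
\]
Choose $\delta$ also so that $\varrho e^{12\delta}<1$. Since $\|F\|,\|G\|\le1$, it follows that $\EE W\le C/n$.

Finally, by \eqref{eq:low},
\[
|p_\emptyset-Q|+\|T_{\sqrt{8D}}\,q\|\le C\sqrt D\,W+\Big(\sum_{|B|\ge2}(8D)^{|B|}\|p_B\|^2\Big)^{1/2}.
\]
The right side has expectation at most $C\sqrt D/n$, so some matching satisfies the lemma. \qed

\section{Proof of Lemma \ref{lem:bal}}\label{app:bal}

Put $\kappa=1/(2D)$ and $\eta^2=1/(8D)$. By scaling we may assume $\beta=\kappa/\sqrt D$. We construct a probability density $\pi(s)$ under which both $|L|$ and $|q|$ have small mean.

For $\xi\in[-1,1]^D$ we have $|\xi\cdot L_l|\le\kappa$. Let $\phi_l=\EE e^{\mathrm i\xi\cdot L_l}$ and $v_l=\EE(\xi\cdot L_l)^2\le\kappa^2$. Put $\phi=\prod_l\phi_l$ and $v=\sum_lv_l$, so that $v$ is a positive semidefinite quadratic form in $\xi$. Taylor's theorem gives $|\phi_l-1|\le v_l/2$ and $|\phi_l-1+v_l/2|\le\kappa v_l/6$. Hence $|\ln\phi_l+v_l/2|\le\kappa v_l/2$, and
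\begin{equation}\label{eq:phi}
|\phi|\le e^{-(1-\kappa)v/2},\qquad\operatorname{Re}\phi\ge2e^{-v/2}-e^{-(1-\kappa)v/2}.
\end{equation}
Moreover, $1-|\phi_l|^2\le v_l\le\frac14$, so
\begin{equation}\label{eq:Tphi}
\|T_\eta e^{\mathrm i\xi\cdot L}\|^2=\prod_l\big(|\phi_l|^2+\eta^2(1-|\phi_l|^2)\big)\le|\phi|^2e^{2\eta^2v}\le e^{-(1-\frac3{4D})v}.
\end{equation}

Let $k_1$ be the density of a sum of four independent uniform variables on $[-\frac14,\frac14]$. It is even, log-concave, twice continuously differentiable and supported on $[-1,1]$, and its Fourier transform is nonnegative. Define
\[
k(\xi)=\prod_{j=1}^Dk_1(\xi_j),\qquad\psi(x)=\int k(\xi)e^{\mathrm i\xi\cdot x}d\xi\ge0,\qquad J(t)=\int k(\xi)e^{-tv(\xi)/2}d\xi.
\]
For $0<t\le1$ we have $k(\xi/\sqrt t)\le k(\xi)$, so a change of variables gives $J(t)\le t^{-D/2}J(1)$. By Bernoulli's inequality, $J(1-\kappa)\le\sqrt2J(1)$ and $J(1-\frac3{4D})\le2J(1)$. Now \eqref{eq:phi} and \eqref{eq:Tphi} give
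\[
\EE\psi(L)\ge(2-\sqrt2)J(1)\ge\tfrac12J(1),\qquad\|T_\eta\psi(L)\|\le2J(1).
\]
Thus $\pi=\psi(L)/\EE\psi(L)$ is a probability density with $\|T_\eta\pi\|\le4$. Since $T_\eta$ is a self-adjoint Markov operator, $|q|\le T_\eta|T_{1/\eta}q|$ and
\[
\EE[\pi|q|]\le\EE\big[T_\eta\pi\cdot|T_{1/\eta}q|\big]\le4\|T_{1/\eta}q\|.
\]

To bound the linear part, fix $j\in[D]$. Let $u(t)$ be the integral of $\prod_{i\ne j}k_1(\xi_i)\,e^{-(1-\kappa)v(\xi)/2}$ over the hyperplane $\xi_j=t$. This function is even. It is also log-concave, because marginals of log-concave functions are log-concave \cite{Pre73}. Hence it is nonincreasing in $|t|$. Integration by parts gives $x_j^2\psi(x)=-\int\partial_j^2k(\xi)\,e^{\mathrm i\xi\cdot x}d\xi$. So the $j$th coordinate $L^{(j)}$ of $L$ satisfies
\[
\EE\big[(L^{(j)})^2\psi(L)\big]\le\int_{-1}^1|k_1''|\,u\le C\int_{-1/2}^{1/2}u\le C\int k_1u=CJ(1-\kappa).
\]
Therefore $\EE[\pi|L|^2]\le CD$, and $\EE[\pi|L|]\le C\sqrt D=2CD^2\beta$. Some $s$ has $|L(s)|+|q(s)|$ at most its mean under $\pi$. \qed

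\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

Let $\delta'=\delta/\sqrt D$ and $n\ge2/\delta'$. Put $m=\lfloor\delta'n\rfloor\ge\delta'n/2$. By Lemmas \ref{lem:match} and \ref{lem:bal}, every $Q\in\widetilde\CQ_n$ has $|p(s)-Q|\le CD^2/n$ for some matching and some $s$. Hence $Q$ is within $CD^{5/2}/n$ of $\widetilde\CQ_{n-m}$ in $d_{TV}$.

Fix $d\ge2/\delta'$, and repeat this step as long as the number of samples exceeds $d$. Each round multiplies that number by at most $1-\delta'/2$. Summing from the last round backwards, the total error is at most
\[
\frac{CD^{5/2}}d\sum_{k\ge0}\Big(1-\frac{\delta'}2\Big)^k\le\frac{CD^3}d.
\]
This bound does not depend on $n$, and the sets $\widetilde\CQ_d$ are compact and increasing. So every $Q\in\CQ$ is within $CD^3/d$ of $\widetilde\CQ_d$. Take $d$ of order $D^3/\epsilon$ to make this at most $\epsilon/2$, and apply Lemma \ref{lem:derand} with $k=\lceil\log_2(2(|\CU|+|\CV|)/\epsilon)\rceil$. \qed

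\section{Proof of Lemma \ref{lem:int}}\label{app:int}

Let $\Psi(\tau)=\EE_\tau\Lambda_{r(\tau)}(f(\omega))$. Then $\Psi(0)=\Lambda_\rho(a)$. Since $\Lambda_0(\mu)=\mu^2$, we have $\Psi(\rho)=\Stab_\rho(f)$. For a fixed function $u$ of $\omega$,
\[
\frac d{d\tau}\EE_\tau u=\frac12\sum_i\EE_\tau\big[u(\omega^{i\to1})+u(\omega^{i\to-1})-2u(\omega^{i\to0})\big].
\]
The bracket does not depend on $\omega_i$, so we may multiply it by $\one\{\omega_i=0\}/(1-\tau)$. For a free coordinate $i$ we have $f(\omega^{i\to\pm1})=\mu\pm\alpha_i$, where $\mu$ and $\alpha$ belong to $f_\omega$.

Also $r'=-(1-r)/(1-\tau)$, so \eqref{eq:Lambda} gives $r'\partial_r\Lambda_r=-I^2\Lambda_r''/(2(1-\tau))$. Restrictions with mean $0$ or $1$ contribute to neither term. Hence $\Psi'(\tau)=-\EE_\tau\CE_{r(\tau)}(f_\omega)/(2(1-\tau))$, and we integrate over $[0,\rho]$. \qed

\section{Proof of Lemma \ref{lem:stop}}\label{app:stop}

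Constants here depend only on $\ell$. Discard zero weights. Put $\Delta=\sum_jw_j^4$ and $B_j=w_j^2/2-\ln\cosh w_j\in[0,w_j^4/12]$. With $\zeta=1+\mathrm i\xi$, Fourier inversion of $x_+e^{-x}$ gives $x_+=\frac1{2\pi}\int e^{\zeta x}\zeta^{-2}d\xi$. Define
\[
\phi_j=e^{-w_j^2/2}\cosh(\zeta w_j)\,e^{\zeta B_j},\qquad\psi_j=e^{(\zeta^2-1)w_j^2/2}.
\]
Then $\EE e^{\zeta S}=e^{\sigma^2/2}\prod_j\phi_j$ and $\EE e^{\zeta\sigma N}=e^{\sigma^2/2}\prod_j\psi_j$. It therefore suffices to prove
\begin{equation}\label{eq:char}
\int\frac{|\prod_j\phi_j-\prod_j\psi_j|}{1+\xi^2}\,d\xi\le\frac{C\Delta}{\sigma^2}.
\end{equation}
Let $\langle x\rangle$ be the distance from $x$ to $\pi\mathbb Z$. Since $|\phi_j|^2=1-\sin^2(w_j\xi)/\cosh^2w_j$, we have
\[
|\phi_j|\le e^{-c\langle w_j\xi\rangle^2},\qquad|\psi_j|\le e^{-cw_j^2\xi^2}.
\]

\noindent\textbf{Case 1: $|\xi|\max_jw_j\le1$.} The function $\varepsilon_j(z)=\cosh(zw_j)e^{zB_j}-e^{z^2w_j^2/2}$ vanishes at $z=1$. On the segment from $1$ to $\zeta$ we have $|z|\ge1$ and $|zw_j|\le\ell+1$. There, the derivative of each of the two terms is $zw_j^2+O(|z|^3w_j^4)$. Hence $|\phi_j-\psi_j|\le|\varepsilon_j(\zeta)|\le Cw_j^4(|\xi|+\xi^4)$. Replacing the factors one at a time gives
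\begin{equation}\label{eq:small}
\Big|\prod_j\phi_j-\prod_j\psi_j\Big|\le C\Delta(|\xi|+\xi^4)e^{-c\sigma^2\xi^2}.
\end{equation}

\noindent\textbf{Case 2: $|\xi|\max_jw_j>1$.} Now $\Delta\xi^4\ge1$, so $|\prod_j\psi_j|\le e^{-c\sigma^2\xi^2}$ is bounded by the right side of \eqref{eq:small}. For the other product we use convexity, as in Haagerup's argument \cite{Haa81}:
\[
\Big|\prod_j\phi_j\Big|\le\sum_j\frac{w_j^2}{\sigma^2}\exp\Big(-\frac{c\sigma^2\langle w_j\xi\rangle^2}{w_j^2}\Big).
\]
The terms with $|w_j\xi|\le\pi/2$ sum to at most $e^{-c\sigma^2\xi^2}$, which is again bounded by the right side of \eqref{eq:small}. For $k\ne0$, consider the interval $|w_j\xi-k\pi|\le\pi/2$. On it, $|\xi|\ge|k|/w_j$ and the $j$th exponential equals $e^{-c\sigma^2(\xi-k\pi/w_j)^2}$. Its integral against $(1+\xi^2)^{-1}$ over this interval is at most $Cw_j^2/(k^2\sigma)$. Summing over $k$ and $j$ with the weights $w_j^2/\sigma^2$ gives $C\Delta/\sigma^3$.

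The right side of \eqref{eq:small} integrates to at most $C\Delta(\sigma^{-2}+\sigma^{-5})$. Since $\sigma\ge\frac12$, \eqref{eq:char} follows. \qed

\section{Proof of Lemma \ref{lem:level}}\label{app:level}

By replacing $h$ with $1-h$ and negating coordinates, we may assume that $\mu\le\frac12$ and $\theta_j=\alpha_j/\mu\in[0,1]$. Put $s=-\Phi^{-1}(\mu)$ and $\lambda=\lambda(\mu)=I(\mu)/\mu$. The function $\lambda$ is decreasing in $\mu$, and $\lambda\ge\max\{s,\sqrt{2/\pi}\}$. We have the identity $2\ln\frac1\mu=s^2+2\ln(\sqrt{2\pi}\lambda)$. The standard expansion of the Mills ratio gives, as $\mu\to0$,
\begin{equation}\label{eq:mills}
\lambda^2=s^2+2+o(1),\qquad2\ln\tfrac1\mu=\lambda^2+O(\ln\lambda),\qquad\lambda(\mu)/\lambda(2\mu)\to1.
\end{equation}

Jensen's inequality for the density $h/\mu$ gives $e^{w\cdot\theta}\le\mu^{-1}\prod_j\cosh w_j$ for all $w$. The supremum of $2(w_j\theta_j-\ln\cosh w_j)$ over $w_j$ is $\theta_j^2+\Upsilon(\theta_j)$, attained at $w_j=\operatorname{artanh}\theta_j$ if $\theta_j<1$. This gives the entropic form of Chang's inequality \cite{IMR14}:
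\begin{equation}\label{eq:chang}
|\theta|^2+\Xi\le2\ln\tfrac1\mu,\qquad\Xi=\sum_j\Upsilon(\theta_j).
\end{equation}

Now take $w$ as in Lemma \ref{lem:stop}, and put $t=\sigma s$ and $\Delta=\sum_jw_j^4$. We have $\EE(\sigma N-t)_+=\sigma\mu(\lambda-s)$, so
\[
\mu(B+w\cdot\theta-\sigma s)=\EE[h\cdot(S-t)]\le\EE(S-t)_+\le\sigma\mu(\lambda-s)+C_\ell e^{\sigma^2/2-\sigma s}\Delta/\sigma^2.
\]
Divide by $\mu$, and use $e^{-s^2/2}/\mu=\sqrt{2\pi}\lambda$ and $2\sigma\lambda-\sigma^2\le\lambda^2$. After enlarging $C_\ell$, the result is
\begin{equation}\label{eq:dual}
2\sum_j(w_j\theta_j-\ln\cosh w_j)\le\lambda^2+C_\ell\,\frac{\lambda e^{(\sigma-s)^2/2}}{\sigma^2}\,\Delta.
\end{equation}

\noindent\textbf{Proof of Part i).} We may assume $|\theta|>\lambda$. Take $w=\theta$ and $\ell=1$. By \eqref{eq:chang}, $0\le\sigma-s\le\sqrt{2\ln(1/\mu)}-s$, which is bounded for $\mu\in(0,\frac12]$. The left side of \eqref{eq:dual} is at least $|\theta|^2$. So $|\theta|^2\le\lambda^2+C\sum_j\theta_j^4$, and we multiply by $\mu^2$.

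\noindent\textbf{Proof of Part ii).} Constants here depend only on $b$. Suppose that $|\theta|^2+b\,\Xi>\lambda^2$. For small $\mu$, \eqref{eq:mills} and \eqref{eq:chang} then give
\[
\Xi=O(\ln\lambda),\qquad|\theta|^2=\lambda^2+O(\ln\lambda).
\]
Let $b_1=(1+b)/2$, and choose $\theta_*\in(0,1)$ with $\theta_*^2+\Upsilon(\theta_*)\ge1+b_1\Upsilon(1)$. Set $w_j=\operatorname{artanh}(\min\{\theta_j,\theta_*\})$. Whether or not $\theta_j\le\theta_*$, we have
\[
2(w_j\theta_j-\ln\cosh w_j)\ge\theta_j^2+b_1\Upsilon(\theta_j),\qquad w_j^4+|w_j^2-\theta_j^2|\le C\theta_j^4\le6C\Upsilon(\theta_j).
\]
It follows that $\Delta\le C\Xi$ and $\sigma^2=\lambda^2+O(\ln\lambda)$, and hence $\sigma-s=O(\ln\lambda/\lambda)$. Now \eqref{eq:dual} gives $|\theta|^2+b_1\Xi\le\lambda^2+C\Xi/\lambda$. Once $\mu$ is so small that $C/\lambda\le b_1-b$, this contradicts the supposition. \qed

\section{Proof of Lemma \ref{lem:point}}\label{app:point}

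Fix $b',b$ with $b_\rho<b'<b<1$. Constants depend only on $\rho$. For $\mu\in\{0,1\}$ all terms vanish. Since $\Lambda_r(1-\mu)-\Lambda_r(\mu)$ is affine in $\mu$, the claim is unchanged when $h$ is replaced by $1-h$. So two cases remain.

\noindent\textbf{Case 1: $0<\mu<\mu_0$,} where $\mu_0\le\mu_b$ is sufficiently small. By \eqref{eq:mills}, for small $x$,
\[
\Big(\frac1I\Big)''(x)=\frac{2\Phi^{-1}(x)^2+1}{I(x)^3}\le\frac2{\lambda(x)x^3}.
\]
So $\frac1{\lambda(2\mu)x}-\frac1{I(x)}$ is convex on $(0,2\mu]$. For $0\le t<1$, this gives
\[
\frac{I(\mu)}{I(\mu+t\mu)}+\frac{I(\mu)}{I(\mu-t\mu)}-2\le\frac{\lambda(\mu)}{\lambda(2\mu)}\Big(\frac1{1+t}+\frac1{1-t}-2\Big)=\frac{\lambda(\mu)}{\lambda(2\mu)}\Upsilon''(t).
\]
Take $\mu_0$ so small that $b_\rho\lambda(\mu)/\lambda(2\mu)\le b'$. By \eqref{eq:Lambda} and the inequality $y^{b_r}\le1+b_r(y-1)$,
\[
\Lambda_r''(\mu+t\mu)+\Lambda_r''(\mu-t\mu)\le\Lambda_r''(\mu)\big(2+b'\Upsilon''(t)\big).
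\]
Integrate twice in $t$, using continuity at $t=1$. With $\Xi=\sum_i\Upsilon(\alpha_i/\mu)$, we obtain
\[
\CE_r(h)\ge\Lambda_r''(\mu)\big(I(\mu)^2-|\alpha|^2-b'\mu^2\Xi\big).
\]
Lemma \ref{lem:level} ii) gives $I(\mu)^2-|\alpha|^2=\sD(h)\ge b\mu^2\Xi\ge b\sA(h)/6$. Therefore
\[
\CE_r(h)\ge2\kappa_\rho(1-b'/b)\,\sD(h)\ge c\big(\sD(h)+\sA(h)\big).
\]

\noindent\textbf{Case 2: $\mu_0\le\mu\le1-\mu_0$.} Uniformly in $r\in[0,\rho]$, we have $c\le\Lambda_r''(\mu)\le C$ and
\[
\Lambda_r(\mu+\alpha_i)+\Lambda_r(\mu-\alpha_i)-2\Lambda_r(\mu)\le\Lambda_r''(\mu)\alpha_i^2+C\alpha_i^4.
\]
This follows from Taylor's theorem if $|\alpha_i|\le\mu_0/2$, and from $0\le\Lambda_r\le1$ otherwise. By Lemma \ref{lem:level} i), $I(\mu)^2-|\alpha|^2\ge\sD(h)-C\sA(h)$. Hence $\CE_r(h)\ge c\sD(h)-C\sA(h)$. \qed

\section{Proof of Lemma \ref{lem:bulk}}\label{app:bulk}

Constants depend only on $\rho$ and on $\mu_0=\mu_0(\rho)$.

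\noindent\textbf{Step 1: Second-level coefficients.} Let $h$ be $[0,1]$-valued with mean $\mu\in[\mu_0/4,1-\mu_0/4]$. Put $\alpha_{ij}=\hat h(\{i,j\})$ and $\beta_i=\sum_{j\ne i}\alpha_{ij}^2$. We claim that
\begin{equation}\label{eq:row}
\sum_i\alpha_i^2\beta_i\le C\big(\sD(h)+\sA(h)\big).
\end{equation}
Fix $i$ and $\eta\in(0,\frac12]$, and set $x_i=\pm\eta$ in the multilinear extension of $h$. This gives two $[0,1]$-valued functions. Their means are $\mu\pm\eta\alpha_i\in[\mu_0/8,1-\mu_0/8]$, and their first-level coefficients are $\alpha_j\pm\eta\alpha_{ij}$ for $j\ne i$.

For means in this interval, Lemma \ref{lem:level} i) holds with a fixed coefficient $K$ in front of $\sA$, and $I^2$ has a bounded second derivative. Apply that inequality to both functions and average. Using $(y+z)^4\le8y^4+8z^4$ and $|\alpha_{ij}|\le1$, we get
\[
|\alpha|^2-\alpha_i^2+\eta^2\beta_i\le I(\mu)^2+C\alpha_i^2+8K\sA(h)+8K\eta^4\beta_i.
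\]
Fixing $\eta$ with $8K\eta^2\le\frac12$ gives $\beta_i\le C(\alpha_i^2+\sD(h)+\sA(h))$. Multiply by $\alpha_i^2$ and sum over $i$. Since $|\alpha|\le1$, this proves \eqref{eq:row}.

\noindent\textbf{Step 2: The logarithmic Sobolev inequality.} Let $\chi:[0,1]\to[0,1]$ be a Lipschitz function that equals $1$ on $[\mu_0,1-\mu_0]$ and vanishes outside $[\mu_0/2,1-\mu_0/2]$. Define $u_i(\omega)=\chi(f(\omega))\,(\partial_if(\omega))^2$. The left side of the lemma is at most $\EE_\tau\sum_{i\text{ free}}u_i^2$.

Condition on the set of free coordinates. The other coordinates are uniform signs, and $f(\omega)$ still has mean $a$. By Markov's inequality, $u_i\ne0$ with probability at most $2a/\mu_0$. Applying \eqref{eq:ls} to each $u_i$ and averaging gives
\begin{equation}\label{eq:absorb}
\ln\Big(\frac{\mu_0}{2a}\Big)\,\EE_\tau\sum_{i\text{ free}}u_i^2\le2\,\EE_\tau\sum_{\substack{i\text{ free}\\j\text{ not free}}}(\nabla_ju_i)^2=\frac{2\tau}{1-\tau}\,\EE_\tau\sum_{\substack{i,j\text{ free}\\i\ne j}}(\nabla_ju_i)^2.
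\end{equation}
The equality holds because $\nabla_ju_i$ does not depend on $\omega_j$.

\noindent\textbf{Step 3: The gradient.} Let $h=f_\omega$, let $i\ne j$ be free, and put $\chi_\pm=\chi(\mu\pm\alpha_j)$. Then
\begin{align*}
2\nabla_ju_i&=\chi_+(\alpha_i+\alpha_{ij})^2-\chi_-(\alpha_i-\alpha_{ij})^2\\
&=(\chi_+-\chi_-)(\alpha_i^2+\alpha_{ij}^2)+2(\chi_++\chi_-)\alpha_i\alpha_{ij}.
\end{align*}
Since $|\alpha_j|\le\min\{\mu,1-\mu\}$, this vanishes unless $\mu\in[\mu_0/4,1-\mu_0/4]$. In that range, $|\chi_+-\chi_-|\le C|\alpha_j|$ and \eqref{eq:row} give
\[
\sum_{i\ne j}(\nabla_ju_i)^2\le C\sum_{i\ne j}\big(\alpha_j^2\alpha_i^4+\alpha_j^2\alpha_{ij}^2+\alpha_i^2\alpha_{ij}^2\big)\le C\big(\sD(h)+\sA(h)\big).
\]
Substituting into \eqref{eq:absorb} and using $\tau\le\rho$ proves the lemma. \qed

\section{Proof of Theorem \ref{th:corr}}\label{app:corr}

\noindent\textbf{Proof of Part i).} By \eqref{eq:cs}, it suffices to bound $\Stab_\rho(f)$. Choose $a_0<\mu_0/2$ so that $C_1C_2/\ln(\mu_0/(2a_0))\le c_1/2$. For $\tau\in(0,\rho]$, Lemmas \ref{lem:point} and \ref{lem:bulk} give
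\[
\EE_\tau\,\CE_{r(\tau)}(f_\omega)\ge\frac{c_1}2\,\EE_\tau\big[\sD(f_\omega)+\sA(f_\omega)\big].
\]
Let $h$ have at most $d$ variables. If $|\alpha|^2\le I(\mu)^2/2$, then $\sD(h)\ge I(\mu)^2/2$. Otherwise $\sA(h)\ge|\alpha|^4/d\ge I(\mu)^4/(4d)$. In both cases, $\sD(h)+\sA(h)\ge I(\mu)^4/(4d)$.

By concavity, $I(\mu)\ge\mu(1-\mu)/2$. Moreover,
\[
\EE_\tau\big[f(\omega)(1-f(\omega))\big]=a-\Stab_\tau(f)\ge(1-\rho)\,a(1-a).
\]
Jensen's inequality now gives $\EE_\tau\CE_{r(\tau)}(f_\omega)\ge ca^4/d$. Lemma \ref{lem:int} completes the proof.

\noindent\textbf{Proof of Part ii).} Let $S_n=n^{-1/2}\sum_{j\le n}X_j$. Apply Lemma \ref{lem:stop} with $w_j=n^{-1/2}$, so that $\sigma=1$ and $0\le B\le1/(12n)$. For $t\ge0$ this gives
\[
\big|\EE(S_n-t)_+-\EE(N-t)_+\big|\le C/n.
\]
The same bound holds for $t<0$, because $S_n$ and $N$ are symmetric.

Let $h$ be a restriction of $f_{a,d}$ with $n\ge1$ free variables and mean $\mu\in(0,1)$. It is again a threshold function, so $h\cdot(S_n-t)=(S_n-t)_+$ for some $t$. Since $\min_t\,(\mu t+\EE(N-t)_+)=I(\mu)$,
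\[
|\alpha|\ge\EE[hS_n]=\mu t+\EE(S_n-t)_+\ge I(\mu)-C/n.
\]
By \eqref{eq:Lambda} and the concavity of $I$, the function $\Lambda_r''$ is convex and $\Lambda_r''I\le2$. Each bracket in the definition of $\CE_r$ is therefore at least $\Lambda_r''(\mu)\alpha_i^2$, and
\[
\CE_r(h)\le\Lambda_r''(\mu)\big(I(\mu)^2-|\alpha|^2\big)\le\frac C{n+1}.
\]
The final bound also holds when $n=0$ or $\mu\in\{0,1\}$. Under $\EE_\tau$, the number $n$ is binomial with parameters $d$ and $1-\tau$, so $\EE_\tau\frac1{n+1}\le\frac1{(1-\tau)(d+1)}$. Lemma \ref{lem:int} gives $\Lambda_\rho(a)-\Stab_\rho(f_{a,d})\le C/d$. \qed

\end{document}
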